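# The birth of the isostatic staircase: plastic events at the topology trivialization transition of the linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under quasi-static compression, the spherical perceptron with linear cost responds continuously in its convex phase and through a staircase of isostatic minima in its glassy phase. We ask how this staircase is born. For Gaussian patterns at fixed density $\alpha>2$, we prove that it appears in a pressure window of width $1/N$ around the transition point of each sample. Let $t$ be the rescaled Lagrange multiplier of the spherical constraint. For $t>0$ the number of contacts missing from isostaticity is asymptotically Poisson with mean $t$. For $t<0$ the mean number of minima tends to $e^{|t|}$. Plateaus and elementary slips both have size $N^{-3/2}$, with explicit limit laws. On the glassy side of the window, low-lying minima (those with a small multiplier) coexist on a finite fraction of the pressures, and every quasi-static trajectory through them undergoes of order $\sqrt N$ plastic events. Finally, at a small fixed distance $\epsilon$ from the transition, no low-lying minimum survives a pressure change larger than $O(\epsilon^{3/2})$, and at a given pressure their singular force and gap laws are confined to the scale $O(\epsilon)$.

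## I. Introduction

Isostatic systems respond to a slow drive in steps. They carry a small extra load without moving, then lose a contact and slip to a new equilibrium. This was observed in packings of hard grains [3], and it is a basic example of the crackling that accompanies marginal stability [4].

The perceptron with linear cost function has an entire phase of this kind [2]. Franz, Sclocchi and Urbani followed its minima as a function of the pressure $p$ [1]. From scaling arguments and simulations they obtained plateaus of length $\delta p\sim N^{-\beta}$ and jumps of the margin $\delta\sigma\sim N^{-\omega}$, with

$$\beta=\frac12+\frac1{1+\theta}\simeq1.20,\qquad \omega=\frac12+\frac1{1-\gamma}\simeq2.20. \tag{1}$$

Here $\theta$ and $\gamma$ are the jamming exponents of forces and gaps. They also saw that the staircase disappears at a topology trivialization transition, where the Lagrange multiplier $\mu$ of the spherical constraint changes sign.

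How a continuous response turns into a staircase does not seem to have been asked. For smooth Gaussian landscapes, trivialization takes place in a window of width $N^{-1/3}$, governed by the soft edge of the Hessian spectrum [5, 6]. Isostatic minima have no Hessian. The free energy of the spherical perceptron is now known for bounded continuous potentials [11], and its jammed states have been counted with replicas at exponential order [10], but neither result resolves single contacts. On the convex side the compression is a support vector machine path, which can have exponentially many bends in the worst case [9].

The purpose of this work is to describe the transition at the level of single contacts, for Gaussian patterns and fixed $\alpha>2$. The window turns out to have width $1/N$, and the equilibria in it follow a Poisson law continued to negative parameter (Theorem 1). Inside it $\beta=\omega=3/2$, with explicit limit laws (Theorem 2). Plastic events are therefore *more* frequent at the transition than (1) predicts inside the glass. We then show that low-lying minima coexist in typical samples already within the window, and we count the events along any trajectory through them (Theorem 3). Finally we bound the stability of all low-lying minima at a small finite distance from the transition (Theorem 4).

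Several ingredients come from earlier work. The mechanism behind (1), a nearly singular Wishart matrix combined with extreme value statistics, is that of [1]. Isostaticity with regular distributions was found for linear programming in [7], and Poisson statistics of contact changes were observed numerically in [8]. We use the Kac–Rice formula [12] on the active constraints, as is done for other non-smooth problems in [13, 14]. The comparison problem below is Gordon's [15]. The Student law in Lemma 2 is a biased version of the law of minimum-variance portfolio weights [17].

## II. The spherical perceptron with linear cost function

Fix $\alpha>2$ and $M=\lfloor\alpha N\rfloor$. The patterns $\xi_1,\dots,\xi_M$ are independent standard Gaussian vectors in $\mathbb R^N$, and form the rows of a matrix $\Xi$. A configuration consists of a unit vector $x$ and a margin $\sigma$, and has gaps $h_i=\xi_i\cdot x-\sigma$. At pressure $p$ we write $P=Np$ and minimize

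$$L_P(x,\sigma)=H-P\sigma,\qquad H=\sum_i(-h_i)_+ .$$

### A. Equilibria and plastic events

Let $\mathcal C=\{i:h_i=0\}$ be the contacts and $\mathcal O=\{i:h_i<0\}$ the overlaps, with cardinalities $C$ and $O$. An *equilibrium* is a solution of

$$\sum_if_i\xi_i=m\,x,\qquad\sum_if_i=P, \tag{2}$$

where $f_i=1$ on $\mathcal O$, $f_i\in[0,1]$ on $\mathcal C$, and $f_i=0$ otherwise. In the notation of [1], $m=N\mu$. Every local minimum is an equilibrium. Almost surely any $N+1$ patterns are affinely independent, so the number of *missing contacts* $k=N-C$ is nonnegative.

By (2), any other configuration, with gaps $h'_i$, satisfies

$$L_P(x',\sigma')=-m\,x\cdot x'+\sum_i\big[(-h_i')_++f_ih_i'\big]. \tag{3}$$

Each bracket is nonnegative and vanishes at the equilibrium, so $m=-L_P(x,\sigma)$. Call the equilibrium *regular* if $C\ge1$ and all contact forces lie in $(0,1)$. Equation (3) leaves three cases.

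- If $m>0$, the equilibrium is a ground state. It is the only one if it is regular.
- If $k=0$ and it is regular, it is a strict local minimum, because the sum of brackets grows linearly in every direction. It stays in place on an interval of pressures, its *plateau*, while $f$ and $m$ vary affinely with $P$.
- If $m<0$ and $k\ge1$, it is a saddle. Indeed $L_P$ decreases along the $k$ directions that preserve the contacts.

A *plastic event* is an equilibrium in which a contact force equals $0$ or $1$. The marginal contact is counted in $\mathcal C$. Events with $k=0$ are the ends of plateaus, and events with $m>0$ are the changes of contact network of the ground state.

### B. The transition point

The function $m_N(P)=-\min L_P$ is convex. For $\sigma>0$ we have $H=\sigma F(x/\sigma)$, where $F(w)=\sum_i(1-\xi_i\cdot w)_+$ is convex on $\mathbb R^N$. Hence $m_N(P)>0$ exactly when $P$ exceeds

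$$P_N^*=Np_N^*=\min_wF(w).$$

This is the transition point of the sample.

Let $Z$ be standard Gaussian, with density $\varphi$ and distribution function $\Phi$. The replica symmetric problem is

$$\mu_{\rm RS}(p)=\min\Big\{\alpha\,\mathbb E[Z\mathsf f]+\sqrt{\alpha\,\mathbb E\mathsf f^2}\ :\ 0\le\mathsf f\le1,\ \alpha\,\mathbb E\mathsf f=p\Big\}.$$

It is strictly convex. For $0<p<\alpha$ its minimizer is given by the unique solution $(\sigma,\chi)$ of

$$\mathsf f=\min\{1,(\sigma-Z)_+/\chi\},\qquad\alpha\,\mathbb E\mathsf f=p,\qquad\alpha\chi^2\,\mathbb E\mathsf f^2=1. \tag{4}$$

The function $\mu_{\rm RS}$ is convex, with derivative $\sigma$ and $\mu_{\rm RS}(0)=0$, $\mu_{\rm RS}(\alpha)=\sqrt\alpha$. It is negative for small $p$: take $\mathsf f$ proportional to a truncation of $(-Z)_+$ and use $\alpha>2$. It therefore has a single zero $p^*$ in $(0,\alpha)$.

Let $\sigma_*>0$ and $\chi_*$ solve (4) at $p^*$. Gaussian integration by parts gives $\chi\mu_{\rm RS}=1-\alpha\,\mathbb P(0<\mathsf f<1)$, so that

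$$\alpha\,[\Phi(\sigma_*)-\Phi(\sigma_*-\chi_*)]=1. \tag{5}$$

Our results involve the constants

$$\rho_0=\alpha\chi_*\varphi(\sigma_*),\qquad\rho_1=\alpha\chi_*\varphi(\sigma_*-\chi_*),\qquad n_*=\alpha\Phi(\sigma_*-\chi_*),$$

$$s_*^2=\frac{n_*}{n_*+(p^*-n_*)^2},\qquad\kappa=\frac{s_*(\rho_0+\rho_1)}{\sqrt{2\pi}} .$$

For $\alpha=4$ one finds $p^*\approx2.44$, $\sigma_*\approx0.62$, $\chi_*\approx0.66$ and $\kappa\approx0.72$.

We fix a compact interval $J\subset(0,\alpha)$ with $p^*$ in its interior, and **we only count equilibria with $p\in J$**. Since $J$ is arbitrary, it may be enlarged slightly inside proofs. The letter $K$ denotes constants depending on $\alpha$ and $J$, and "w.h.p." means with probability tending to one. We write $R_d$ for the norm of a $d$-dimensional standard Gaussian vector, and $\mathcal E,\mathcal E_\pm$ for exponential variables of mean one. These variables are all independent.

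## III. Averaging over equilibria

### A. The counting measure

The *state* of an equilibrium with $C\ge1$ is the list $\mathsf s=(\mathcal C,\mathcal O,\sigma,f_{\mathcal C},(h_i)_{i\notin\mathcal C})$. It determines $P$ and $m=P\sigma-H$. Set

$$S=\sum_{c\in\mathcal C}f_c,\qquad D=CO+S^2,\qquad\chi=\frac{\sqrt N}{|f|},\qquad z_i=\sigma+h_i-\chi f_i .$$

Let $Y$ be the restriction of $\Xi$ to $x^\perp$, and let $B$ consist of its contact rows. Let $Q$ be a $C\times(C-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$. Put $\tilde B=Q^TB$ and $W=\tilde B\tilde B^T$.

Given a state, $\hat{\mathbb E}$ denotes the average over a standard Gaussian matrix $Y$, conditioned on $Y^Tf=0$ and biased by $\det W$. A dot denotes $d/dP$ along the branch of equilibria with fixed $\mathcal C$ and $\mathcal O$.

**Proposition 1.** *With $A_N=2^{(N+1)/2}\Gamma(\frac{N+1}2)$, define a measure on states by*

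$$\Lambda(d\mathsf s)=A_N\frac{|m|^k}{k!}\frac D{|f|^{N+1}}\prod_{i=1}^M\varphi(\sigma+h_i)\;d\sigma\,df_{\mathcal C}\prod_{i\notin\mathcal C}dh_i . \tag{6}$$

*Let $g$ be $P$, $m$, or a contact force $f_c$, and let $g_0$ be a prescribed value, non-integer if $g=P$. For every measurable, rotation invariant $\phi\ge0$,*

$$\mathbb E\sum_{\text{equilibria with }g=g_0}\phi=\int\Lambda(d\mathsf s)\,\delta(g-g_0)\,\hat{\mathbb E}\big[|\dot g|\,\phi\big]. \tag{7}$$

*For $g=f_c$ and $g_0\in\{0,1\}$, the boundary value of the density is understood. The map $\mathsf s\mapsto(z,P)$ is injective on regular states, and on its image*

$$\Lambda(d\mathsf s)=A_N'\,e^{-\chi m}\frac{|\chi m|^k}{k!}\prod_i\varphi(z_i)\,dz\,dP,\qquad A_N'\sim2\sqrt{\pi N}. \tag{8}$$

*Proof.* Fix $\mathcal C$ and $\mathcal O$. The triples $(x,\mathsf s,Y)$ with $Y^Tf=0$ form a manifold of dimension $MN+1$, on which $g$ has no critical point. We apply the area formula to the projection of $\{g=g_0\}$ onto $\Xi\in\mathbb R^{MN}$. This is the Kac–Rice formula.

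For $g=P$, the equations are $Y^Tf=0$, $h_{\mathcal C}=0$ and $\sum f_i=P$. Their linearization is

$$(dx,d\sigma,df)\mapsto(B^Tdf-m\,dx,\ \ B\,dx-\mathbf 1\,d\sigma,\ \ \mathbf 1\cdot df). \tag{9}$$

Splitting $\mathbb R^C$ into $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$ shows that the Jacobian is $C|m|^k\det W$.

The density of $Y^Tf$ at zero is $(2\pi|f|^2)^{-(N-1)/2}$. The vector $\Xi x$ is independent of $Y$ and contributes $\prod_i\varphi(\sigma+h_i)$. Given $Y^Tf=0$, the $N-1$ columns of $B$ are independent, with covariance $\Sigma=I-f_{\mathcal C}f_{\mathcal C}^T/|f|^2$. Thus $W$ is a Wishart matrix, and

$$\mathbb E\det W=\frac{(N-1)!}{k!}\det(Q^T\Sigma Q)=\frac{(N-1)!}{k!}\,\frac D{C|f|^2}.$$

Multiplying by the area of the sphere gives (6). For the other choices of $g$, the chain rule multiplies the Jacobian by $|\dot g|$. This proves (7).

The sign conditions on $h$ say that $f$ minimizes $z\cdot f+\sqrt N|f|$ on $\{f\in[0,1]^M:\sum f_i=P\}$. This problem is strictly convex, which gives injectivity. Since $\partial z_{\mathcal C}/\partial f_{\mathcal C}=-\chi\Sigma$, the Jacobian of $\mathsf s\mapsto(z,P)$ is

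$$C\chi^{C-1}\det(Q^T\Sigma Q)=\chi^{C-1}D/|f|^2.$$

Finally $m=z\cdot f+N/\chi$, so $|z+\chi f|^2=|z|^2+2\chi m-N$. Substitution gives (8), with $A_N'=A_NN^{-(N-1)/2}e^{N/2}$. ∎

The same description disposes of degenerate cases. Imposing two of the conditions above leaves a manifold of dimension $MN-1$, which $\Xi$ almost surely misses. Equilibria with $C=0$ have integer $P$ and $|m|=|\sum_{\mathcal O}\xi_i|$. Hence equilibria at a prescribed $m$, or at a prescribed non-integer $P$, are almost surely regular. By (7), those with $m=0$ have $k=0$. Almost surely each event has a single marginal force, and $\dot f_c\neq0$ by Sard's theorem.

### B. The response of the forces

**Lemma 2.** *We have $\dot m=\sigma$. Put*

$$u_c=\frac{O+Sf_c}D,\qquad s^2=\frac OD,\qquad V=QW^{-1}Q^T.$$

*Under $\hat{\mathbb E}$ and given $\tilde B$, the vector $\dot f$ is Gaussian with mean $u$ and covariance $s^2V$. Unconditionally, and jointly in $c$,*

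$$\dot f_c\overset d=u_c+\frac{s\,G_c}{R_{k+3}},\qquad G_c=\zeta_c-\bar\zeta+\sqrt{C/D}\,\Big(f_c-\frac SC\Big)\zeta_0. \tag{10}$$

*Here $\zeta_0$ and the $\zeta_c$ are standard Gaussians, independent of each other and of $R_{k+3}$, and $\bar\zeta$ is the average of the $\zeta_c$. Moreover $V_{cc}\overset d=\mathrm{Var}(G_c)/R_{k+3}^2$.*

*Proof.* Differentiating (2) and taking the component along $x$ gives $\dot m=\sigma$. By (9),

$$B^T\dot f=m\dot x,\qquad\tilde B\dot x=0,\qquad\mathbf 1\cdot\dot f=1.$$

Since $\mathbf 1\cdot u=1$, the solution is $\dot f=u-QW^{-1}\tilde B\,(B^Tu)$. One checks that $\Sigma u=s^2\mathbf 1$. Therefore $B^Tu$ is independent of $\tilde B$ and has covariance $s^2I$. This persists after the bias, which only involves $\tilde B$, and gives the conditional law.

The bias raises the number of degrees of freedom of $W$ from $N-1$ to $N+1$. We use the following fact [16, Thm. 3.2.12]: for a Wishart matrix $W$ of size $d$, with $\nu$ degrees of freedom and scale $\Sigma_0$, the ratio $v^T\Sigma_0^{-1}v/v^TW^{-1}v$ has the law of $R^2_{\nu-d+1}$ for every fixed $v\ne0$. Here $\nu-d+1=k+3$. The Sherman–Morrison formula shows that $Q(Q^T\Sigma Q)^{-1}Q^T$ is the covariance of $G$. So the two sides of (10) have the same one-dimensional projections. ∎

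Since $D\ge O+S^2\ge P-1/4$, Lemma 2 gives $\hat{\mathbb E}|\dot f_c|\le K$ for all states with $p\in J$.

### C. Typical states

Call a state *$\eta$-typical* if the empirical law of the $z_i$ is within Wasserstein-1 distance $\eta$ of the standard Gaussian.

For such states, $\sigma$, $\chi$, $m/N$, $C/N$ and $O/N$ approach their replica symmetric values as $\eta\to0$ and $N\to\infty$, uniformly in $p\in J$. Indeed, $(\sigma,\chi)$ solves (4) with the empirical law in place of the Gaussian. We always have $p^{-1/2}\le\chi\le\sqrt\alpha/p$, and the constraint on $\mathbb E\mathsf f$ then bounds $\sigma$. Every limit point solves (4), whose solution is unique.

It is convenient to use $m$ as a coordinate in place of $\sigma=(m+H)/P$. The density of $\Lambda$ then has the form $|m|^k\lambda$, with $\lambda$ smooth and positive. Put

$$T=\frac1P\sum_i(\sigma+h_i)=\chi+\frac1P\sum_iz_i.$$

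Differentiating (6) gives

$$\begin{aligned}
\partial_m\ln\lambda&=-T,\\
\partial_{f_c}\ln\lambda&=\sigma T-\frac{(N+1)f_c}{|f|^2}+\frac{2S}D-\frac1P,\\
\partial_{h_i}\ln\lambda&=-(\sigma+h_i)+T\,\mathbf 1_{i\in\mathcal O}.
\end{aligned} \tag{11}$$

Starting from a typical state, a bounded change in one of these coordinates moves the empirical law of $z$ by $O(1/N)$.

**Lemma 3.** *There is $K$ such that the following holds for large $N$ and $N^{-1/4}\le\eta\le1$. The states with $m\ge-\eta^2N/K$ that are not $\eta$-typical contribute at most $e^{-\eta^2N/K}$ to $\Lambda$, and to each of the integrals $\int\Lambda\,\delta(g-g_0)(1+\hat{\mathbb E}|\dot g|)$.*

*Proof.* The Wasserstein distance is an $M^{-1/2}$-Lipschitz function of $z$, with mean $O(M^{-1/2})$. It exceeds $\eta$ with Gaussian probability at most $e^{-M\eta^2/8}$. The factor $e^{-\chi m}|\chi m|^k/k!$ in (8) is at most $1$ for $m\ge0$, and at most $e^{2\chi|m|}$ for $m<0$. This proves the claim for $\Lambda$ and for $g=P$. By Cauchy–Schwarz, it remains true with an additional weight $1+|z|^3$.

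For $g=f_c$ or $g=m$, bound $\lambda$ at the prescribed value by $\int\lambda\,(1+|\partial_g\ln\lambda|)\,dg$ over a unit segment containing that value. For $g=m$, take the segment in the direction of increasing $|m|$. If one state of the segment is not $\eta$-typical, then none is $\eta/2$-typical. Since $\sigma=z_c+\chi f_c$, we have $|\sigma|\le K+|z|$, and the first two derivatives in (11) are at most $K(1+|z|^2)$. The claim thus reduces to the weighted bound for $\Lambda$. ∎

### D. The multiplier as a distance from the transition

**Lemma 4.**

*(a) In probability, $p_N^*\to p^*$, and $m_N(Np)/N\to\mu_{\rm RS}(p)$ for $p^*<p<\alpha$.*

*(b) For every $\eta>0$ there is $\delta>0$ such that w.h.p. all local minima with $|m|\le\delta N$ satisfy*

$$|\sigma-\sigma_*|\le\eta,\qquad|m-\sigma_*(P-P_N^*)|\le\eta|m| .$$

*Proof.* (a) Apply Lemma 3 at all half-integer values of $P$. W.h.p., at each of them either $m_N<0$ or $m_N/N=\mu_{\rm RS}(p)+o(1)$. For $p<p^*$ only the first alternative is possible.

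Taking $x$ along $\sum_i\xi_i$ gives

$$m_N(P)\ge\Big|\sum_i\xi_i\Big|-\|\Xi\|\sqrt{M-P},$$

which is positive w.h.p. for $p$ close to $\alpha$. Moreover $m_N$ is Lipschitz with constant $\max_i|\xi_i|$, which is w.h.p. at most $2\sqrt N$. Lowering $P$ in unit steps, the second alternative therefore persists as long as $p$ stays a fixed amount above $p^*$.

(b) Write $o_\delta(1)$ for errors that vanish when $N\to\infty$ and then $\delta\to0$. Consider first a minimum with $-\delta N\le m\le0$, which is isostatic.

We claim that $\sigma=\sigma_*+o_\delta(1)$ and $p=p^*+o_\delta(1)$. If not, follow its plateau for a unit interval of $P$, or until it ends. Along the way $\sigma$ is constant and $m$ changes by at most $2\sqrt N$, so the states are atypical. We obtain either an atypical event or a unit interval of atypical equilibria. Lemma 3 and Markov's inequality exclude both.

Let $w_0=x_0/\sigma_0$ minimize $F$, with $|x_0|=1$. Then $(x_0,\sigma_0)$ is a ground state at $P_N^*$ with $m=0$, and so $\sigma_0=\sigma_*+o(1)$.

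Next we show that $x$ is close to $x_0$. Both $F(w_0)$ and $F(x/\sigma)=P-m/\sigma$ equal $N(p^*+o_\delta(1))$. By convexity, $F$ is no larger at the midpoint $\bar w$ of these two vectors. For $P'=N(p^*+\epsilon)$, the definition of $m_N$ gives

$$P'-F(\bar w)\le m_N(P')\,|\bar w|.$$

By (a), $|\bar w|\ge(\epsilon-o_\delta(1))/\mu_{\rm RS}(p^*+\epsilon)$. Letting $\epsilon\to0$ after $\delta$, we get $|\bar w|\ge1/\sigma_*-o_\delta(1)$. The two endpoints have norm $1/\sigma_*+o_\delta(1)$, so the parallelogram law gives $x\cdot x_0=1-o_\delta(1)$.

Now use $F(x/\sigma)\ge P_N^*$, and evaluate (3) at $(x_0,\sigma_0)$. This gives

$$\sigma\,(P_N^*-P)\le|m|\le\frac{\sigma_0\,(P_N^*-P)}{x\cdot x_0},$$

which proves (b) for $m\le0$.

For $0<m\le\delta N$, the margins $\sigma_0$ and $\sigma$ are subgradients of $m_N$ at $P_N^*$ and $P$. Convexity and (a) give $\sigma_0\le m/(P-P_N^*)\le\sigma\le\sigma_*+o_\delta(1)$. ∎

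## IV. Inside the critical window

We now keep $t=\chi_*m$ bounded. By Lemma 4, the minima then satisfy

$$t=(1+o(1))\,\chi_*\sigma_*\,N\,(p-p_N^*).$$

In this section "typical" means $N^{-1/4}$-typical, and all other states have total weight at most $e^{-\sqrt N/K}$. A typical state with bounded $t$ has $p\to p^*$, and so

$$\sigma\to\sigma_*,\qquad\chi,\,T\to\chi_*,\qquad C/N\to1,\qquad Ns^2\to s_*^2,\qquad u_c=O(1/N). \tag{12}$$

### A. The number of contacts and of minima

Let $\mathcal N_k(t)$ be the number of equilibria with multiplier $t$ and $k$ missing contacts, at any pressure in $J$.

**Theorem 1.** *For every fixed $k$, locally uniformly in $t\in\mathbb R$,*

$$\mathbb E\,\mathcal N_k(t)\longrightarrow e^{-t}\,\frac{|t|^k}{k!}.$$

*In particular, the number of contacts missing from the ground state with multiplier $t>0$ converges in law to a Poisson variable of mean $t$. For $t<0$, the mean number of local minima with multiplier $t$ tends to $e^{|t|}$.*

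*Proof.* Let $\mathcal T$ be the set of values of $(\mathcal C,\mathcal O,f,h)$ whose state at $m=0$ is typical. On $\mathcal T$, equations (11) and (12) give $\partial_m\ln\lambda=-\chi_*+o(1)$ for bounded $m$. By (7) with $g=m$,

$$\mathbb E\,\mathcal N_k(t)=(1+o(1))\,a_{k,N}\,|t|^ke^{-t}+r_{k,N}.$$

Here $a_{k,N}\ge0$ does not depend on $t$, and the $o(1)$ is uniform in $k$. Lemma 3 gives $\sum_k|r_{k,N}|\to0$.

An equilibrium with $t>0$ is a ground state, and $m_N$ is strictly increasing where it is positive. So there is almost surely at most one such equilibrium, and by Lemma 4(a) there is w.h.p. exactly one. Hence

$$\sum_ka_{k,N}\,t^k\longrightarrow e^t\qquad\text{for every }t>0.$$

These polynomials have nonnegative coefficients, so they are locally bounded on $\mathbb C$. By Vitali's theorem they converge locally uniformly, and $a_{k,N}\to1/k!$. ∎

### B. Small forces and small gaps

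We *sample* an equilibrium of a given kind by normalizing the corresponding mean counting measure (7). For isostatic equilibria with $t=0$, Theorem 1 gives mean number $1+o(1)$, and at least one exists w.h.p. Sampling then produces the ground state at $p_N^*$, up to $o(1)$ in total variation.

**Lemma 5.** *Sample either an isostatic equilibrium with given $t$, or an isostatic event with $t$ in a given bounded interval, leaving aside its marginal contact. The four sets*

$$\{Nf_c\},\qquad\{N(1-f_c)\},\qquad\{Nh_i:h_i>0\},\qquad\{-Nh_i:h_i<0\}$$

*converge to independent Poisson processes on $(0,\infty)$, with intensities $\rho_0$, $\rho_1$, $\rho_0/\chi_*$ and $\rho_1/\chi_*$. Up to negligible weight, their mean densities on $(0,N)$ are bounded. The convergence is locally uniform in $t$.*

*Proof.* Choose $r$ coordinates, each a force in $(0,1)$, a gap in $(0,1)$, or a gap in $(-1,0)$. Condition on these ranges and on all other coordinates. Suppose that the resulting cube contains a typical state. By (11) and (12), the conditional density is then $1+o(1)$ times a product of normalized densities, proportional respectively to

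$$\varphi(\sigma_*-\chi_*f),\qquad\varphi(\sigma_*+h),\qquad\varphi(\sigma_*-\chi_*+h). \tag{13}$$

The factor $\hat{\mathbb E}|\dot g|$ does not affect this, since it is asymptotically constant on typical isostatic states by (10) and (12).

By typicality, the numbers of coordinates of the three kinds are $M(1+o(1))$ times the Gaussian masses of the corresponding ranges of $z$. Summing over the choices of $r$ coordinates shows that all joint factorial moments converge to those of the stated Poisson processes. Cubes containing no typical state contribute at most $M^re^{-\sqrt N/K}$. The case $r=1$ gives the bound on the mean densities. ∎

### C. The jumps of the pressure and of the margin

Consider an isostatic event with marginal contact $c$. The motion that preserves the other $N-1$ contacts is

$$x(\ell)=x\cos\ell+y\sin\ell,\qquad\sigma(\ell)=\sigma\cos\ell+v\sin\ell,\qquad By=v\mathbf 1+a\,e_c. \tag{14}$$

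Here $y\perp x$ is a unit vector, oriented so that $a>0$ if $f_c=0$ and $a<0$ if $f_c=1$. The *elementary slip* follows this motion up to the first value $\ell_1>0$ at which another gap vanishes. It is the first move of the avalanche algorithm of [1]. Let $\delta\sigma=\sigma(\ell_1)-\sigma$.

**Theorem 2.** *Fix real numbers $t_1<t_2$.*

*(a) For fixed $k$, the mean number of events with $k$ missing contacts and $t\in[t_1,t_2]$ is*

$$\frac{2\kappa\sqrt N}{\chi_*\sigma_*}\left(\mathbb E\big[R_{k+3}^{-1}\big]\int_{t_1}^{t_2}e^{-t}\frac{|t|^k}{k!}\,dt+o(1)\right).$$

*If $t_1\ge0$, the mean total number of events is $\frac{2\kappa\sqrt N}{\chi_*\sigma_*}\big(\int_{t_1}^{t_2}\Psi(t)\,dt+o(1)\big)$, where*

$$\Psi(t)=\sqrt{\frac2\pi}\int_0^{\pi/2}\cos\psi\;e^{-t(1-\cos\psi)}\,d\psi .$$

*(b) Sample an isostatic equilibrium with given $t$; for $t=0$ this is the ground state at $p_N^*$. Let $\delta p_-$ and $\delta p_+$ be its distances to the two ends of its plateau. Locally uniformly in $t$,*

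$$N^{3/2}(\delta p_-,\delta p_+)\ \overset d\longrightarrow\ \frac{R_3}\kappa\,(\mathcal E_-,\mathcal E_+).$$

*(c) Sample an isostatic event with $t\in[t_1,t_2]$, and let $\delta p$ be the length of its plateau. Then, separately,*

$$N^{3/2}\,\delta p\ \overset d\longrightarrow\ \frac{R_2\,\mathcal E}\kappa,\qquad N^{3/2}\,|\delta\sigma|\ \overset d\longrightarrow\ \chi_*s_*^2\,\frac{R_2\,\mathcal E}\kappa .$$

*Proof.* (a) Use (7) with $g=f_c$ and $g_0\in\{0,1\}$. The conditional law (13) holds for any $k$. By (5), its force density takes the values $\rho_0$ and $\rho_1$ at the two edges. There are $N(1+o(1))$ contacts. By (10) and (12), uniformly over typical states,

$$\sqrt N\,\hat{\mathbb E}|\dot f_c|=s_*\sqrt{2/\pi}\;\mathbb E[R_{k+3}^{-1}]+o(1).$$

The count is therefore $\sqrt N\,(2\kappa\,\mathbb E[R_{k+3}^{-1}]+o(1))$ times the $\Lambda$-measure of the states concerned. Since $dt/dP=\chi_*\sigma$, that measure is

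$$\frac{1+o(1)}{\chi_*\sigma_*}\int_{t_1}^{t_2}\mathbb E\,\mathcal N_k(t)\,dt.$$

Theorem 1 gives the first formula. For $t\ge0$ the Poisson weights have total mass one, so we may sum over $k$. The identity $\mathbb E[R_{k+3}^{-1}]=\sqrt{2/\pi}\int_0^{\pi/2}\cos^{k+1}\psi\,d\psi$ then gives $\Psi$.

(b) The forces are affine along the plateau. By (10) and (12),

$$\sqrt N\,\dot f_c=\frac{(s_*+o(1))\,(\zeta_c+o(1))}{R_3}$$

in probability, uniformly in $c$. Let $d_c=N\min(f_c,1-f_c)$, and choose the sign of $\zeta_c$ so that positive values point towards the nearest edge. By Lemma 5, the points $(d_c,\zeta_c)$ converge to a Poisson process with intensity $(\rho_0+\rho_1)\varphi(\zeta)$, independent of $R_3$.

Contacts far from the edges do not matter. For fixed $A_0$, the bound on the mean density shows that the expected number of contacts with $A<d_c\le A_0(|\zeta_c|+1)$ tends to zero as $A\to\infty$, uniformly in large $N$.

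In the limiting process, the minima of $d/|\zeta|$ over $\zeta>0$ and over $\zeta<0$ are independent exponential variables of rate $(\rho_0+\rho_1)/\sqrt{2\pi}$. Multiplying them by $R_3/(s_*\sqrt N)$ gives the two exit distances in $P$. Division by $N$ proves (b).

(c) Sampling an event biases the law by $|\dot f_c|$. After normalization this factor is equivalent in $L^1$ to a multiple of $|\zeta_c|/R_3$. It turns $R_3$ into $R_2$ and leaves the other $\zeta$'s unchanged. The argument of (b), applied in the direction in which $f_c$ enters $(0,1)$, gives the law of $\delta p$.

For the slip, (14) gives $\tilde By=aQ^Te_c$, and hence $a^{-2}=V_{cc}$. On a plateau $B^T\dot f=0$, so

$$0=\dot f\cdot By=v+a\dot f_c .$$

Before the bias, Lemma 2 gives $\dot f_c=u_c+sZ/|a|$, where $Z$ is standard Gaussian and independent of $a$, and $|a|$ converges in law to $R_3$. It follows that $\sqrt N|v|=s_*|Z|+o(1)$. The bias is asymptotically proportional to $|Z|/|a|$. It turns $|Z|$ into $R_2$ and keeps $a$ tight. Thus $\sqrt N|v|\to s_*R_2$ in law.

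Now condition on $B$, which determines $y$ and the bias. The other rows of $Y$ are independent standard Gaussians, conditioned only on $\sum_{i\in\mathcal O}Y_i=-B^Tf_{\mathcal C}$. The numbers $\xi_i\cdot y$, $i\notin\mathcal C$, can therefore be written as independent standard Gaussians, plus a common shift on $\mathcal O$. This shift is $-(Sv+f_ca)/O$ minus their sample mean on $\mathcal O$, so it tends to zero in probability.

Along the slip, the gaps are $h_i\cos\ell+(\xi_i\cdot y-v)\sin\ell$. We repeat the argument of (b) with the two gap processes of Lemma 5, whose total intensity is $(\rho_0+\rho_1)/\chi_*$. This gives

$$\big(N\ell_1,\ \sqrt N|v|\big)\ \overset d\longrightarrow\ \big(\chi_*s_*\,\mathcal E/\kappa,\ s_*R_2\big). \tag{15}$$

Finally $\delta\sigma=v\ell_1+O(\ell_1^2)$. ∎

The exponents $\beta=\omega=3/2$ are those of (1) with $\theta=\gamma=0$. The relation $\omega=1+\beta$ of the glass fails at the transition. Plateaus and slips have the same law up to a scale factor, and this law has no power-law tail: $\ln\mathbb P(R_2\mathcal E>r)\sim-\frac32r^{2/3}$. On the convex side, the rate of events per unit pressure is $2\kappa N^{3/2}\Psi(t)$. It decreases from $\Psi(0)=\sqrt{2/\pi}$, with $\Psi(t)\sim t^{-1/2}$ at large $t$.

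## V. Entering the glassy phase

Theorems 1 and 2 are averages over samples and minima. We now turn to statements about typical samples.

Fix a sufficiently small $\delta>0$, depending on $\alpha$ and $J$, and call a local minimum *low-lying* if $|\mu|\le\delta$. For $P<P_N^*$ close to $P_N^*$ the ground state is low-lying, since $m_N(P)\ge\sigma_0(P-P_N^*)$.

A *quasi-static trajectory* sweeps $P$ monotonically and stays in a minimum until its plateau ends. It then jumps, by an arbitrary rule, to a minimum that is stable beyond this point.

Consider for example a decompression from the convex phase whose avalanches do not raise $L_P$. Its multiplier is continuous along plateaus and does not decrease in avalanches. By Lemma 4(b), it visits only low-lying minima as long as $p_N^*-p$ stays below a small constant.

### A. Metastability and the number of events

**Theorem 3.** *Fix $0<b_1<b_2$ and let $\mathcal W=[P_N^*-b_2,\,P_N^*-b_1]$. For every $\eta>0$ there is a constant $K_1$ such that, for large $N$, the following hold with probability at least $1-\eta$.*

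*(a) Every quasi-static trajectory of low-lying minima undergoes between $\sqrt N/K_1$ and $K_1\sqrt N$ events in $\mathcal W$.*

*(b) The set of $P\in\mathcal W$ with at least two low-lying minima has length at least $1/K_1$.*

*Proof.* By Lemma 4(b), w.h.p. all low-lying minima in $\mathcal W$ have $t$ in a fixed compact interval $I\subset(-\infty,0)$.

(a) The upper bound follows from Theorem 2(a) with $k=0$ and Markov's inequality.

Call a pressure *short* if all its low-lying minima have plateaus of length at most $A/\sqrt N$ in $P$. By Theorems 1 and 2(b), the $\Lambda$-average counting the minima with $t\in I$ and a longer plateau tends to zero as $N\to\infty$ and then $A\to\infty$. So for large $A$, with probability at least $1-\eta/3$, half of $\mathcal W$ is short. A trajectory needs at least $|\mathcal W|\sqrt N/(2A)$ plateaus to cover this half.

(b) Take a maximal family of short pressures at mutual distances at least $5A/\sqrt N$, and discard those within $2A/\sqrt N$ of the ends of $\mathcal W$. At least $|\mathcal W|\sqrt N/(20A)-2$ remain. For each of them, select one end of the plateau of its ground state. The selected events lie in $\mathcal W$ and are at least $3A/\sqrt N$ apart.

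All brackets in (3) vanish along an elementary slip. At the pressure of the event, the slip therefore lowers $L_P$ by $|m|(1-\cos\ell_1)$. Changing the pressure by $\Delta P$ changes this difference by at most $|\Delta P\,\delta\sigma|$.

For $0<\epsilon<A$, call an event *good* if its plateau has length at least $\epsilon/\sqrt N$ in $P$, and

$$|m|(1-\cos\ell_1)>\epsilon\,|\delta\sigma|/\sqrt N .$$

On the part of the plateau within $\epsilon/\sqrt N$ of a good event, the minimum lies strictly above the endpoint of the slip. It is then not the ground state, so there are two low-lying minima.

By (15), the ratio $\sqrt N(1-\cos\ell_1)/|\delta\sigma|$ has an almost surely positive limit in law. By Theorem 2(c), so does the rescaled length of the plateau. Since $|m|$ is bounded below on $I$, the mean number of events with $t\in I$ that are not good is at most $o_\epsilon(1)\sqrt N$. For small $\epsilon$, with probability at least $1-\eta/3$, half of the selected events are good. They give disjoint intervals of coexistence, of total length at least $\epsilon|\mathcal W|/(50A)$. ∎

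### B. At a finite distance from the transition

For a minimum with $-\delta\le\mu\le0$, set

$$\epsilon=|\mu|+\frac{\ln N}N.$$

By Lemma 4, $\epsilon$ is comparable to $p_N^*-p$ once this difference exceeds $(\ln N)/N$.

**Theorem 4.** *There are constants $K_2$ and $\delta>0$, depending on $\alpha$ and $J$, with the following properties.*

*(a) W.h.p., every local minimum with $-\delta\le\mu\le0$ has a plateau of length at most $K_2\,\epsilon^{3/2}$ in $p$.*

*(b) At any prescribed non-integer $P$, w.h.p., for every such minimum and every $r\in[K_2\epsilon,1]$, each of the four numbers*

$$\#\{c:f_c\le r\},\qquad\#\{c:f_c\ge1-r\},\qquad\#\{i:0<h_i\le r\},\qquad\#\{i:-r\le h_i<0\}$$

*lies between $Nr/K_2$ and $K_2Nr$.*

*Proof.* Fix $\eta$ so small that $\eta$-typical isostatic states satisfy $|\sigma|\le K$ and $O\ge N/K$. For small $\delta$, Lemma 3 allows us to discard all other states.

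It suffices to consider $O(\ln N)$ dyadic values $\epsilon\in[(\ln N)/N,\,4\delta]$. By (8), isostatic states with $-2\epsilon\le\mu\le0$ have density at most $A_N'e^{K\epsilon N}$ with respect to the Gaussian law of $z$. In what follows $A$ is a large parameter, and $K$ does not depend on it.

(b) The four numbers count the $z_i$ in intervals of length $\chi r$ or $r$, adjacent to $\sigma$ or to $\sigma-\chi$. These intervals lie in a fixed compact set. Apply Chernoff's bound on a grid of mesh $A\epsilon/4$. Outside Gaussian probability $Ne^{-A\epsilon N/K}$, every subinterval $U$ of that set with $|U|\ge A\epsilon$ contains between $N|U|/K$ and $KN|U|$ points.

Since $\epsilon N\ge\ln N$, for large $A$ the exceptional states have mean number at most $N^{-3}$ at each $P$. Summing over $\epsilon$ proves (b).

(a) Take $r=KA\epsilon$. A non-exceptional state has at least $Nr/K$ contacts with $f_c\le r$. In the representation (10), the following hold outside probability $Ke^{-Nr/K}$:

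- $R_3^2\le Nr$;
- $|\bar\zeta|+\sqrt{C/D}\,|\zeta_0|\le1$;
- one of these weak contacts has $\zeta_c\le-2$, and another has $\zeta_c\ge2$.

We also have $s\ge1/(K\sqrt N)$ and $u_c\le K/N$. If $\delta$ is small, then so is $r$, and these two forces have velocities of opposite signs and of size at least $1/(KN\sqrt r)$. Whichever way the pressure changes, one of them reaches zero within $|\Delta p|\le Kr^{3/2}$.

For large $A$, the failure probability outweighs the factor $A_N'e^{K\epsilon N}$. Hence, for a suitable $K_2$,

$$\mathbb E\int dP\ \#\{\text{minima with }-2\epsilon\le\mu\le0\text{ and plateau longer than }K_2\epsilon^{3/2}\}\le KN^{-2}.$$

The same bound holds for $|\mu|\le2\epsilon$, since the density in (8) only decreases for $m>0$.

Suppose that such a long plateau passes through a point with $|\mu|\le\epsilon$. Its margin is bounded, by Lemma 4(b). So it satisfies $|\mu|\le2\epsilon$ on an interval of $p$ of length $\epsilon^{3/2}$, and contributes at least $N\epsilon^{3/2}\ge N^{-1/2}$ to the integral. Markov's inequality and a sum over $\epsilon$ prove (a). ∎

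Theorem 4 applies to the low-lying minima found by any algorithm. The power laws $f^\theta$ and $|h|^{-\gamma}$ of [2] can only occupy a core of width $O(p^*-p)$, which closes at the transition.

## VI. Conclusions and perspectives

The staircase of the linear perceptron appears within a pressure window of width $1/N$. This is much narrower than the $N^{-1/3}$ window of smooth landscapes. A single expression, $e^{-t}|t|^k/k!$, gives the law of the missing contacts on one side of the window and the mean numbers of minima and saddles on the other. The window contains of order $\sqrt N$ plastic events, and it is where low-lying minima begin to coexist.

Three questions remain open.

1. For $t<0$, the value $e^{|t|}$ is a mean. We have proved coexistence on a finite fraction of the window, but not exponential growth of the typical number of minima.
2. Our results on typical samples concern low-lying minima. They do not exclude minima with $\mu<-\delta$.
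3. We have not proved the exponents (1) of the glass. If they hold, matching with Theorem 2 at $p_N^*-p\sim1/N$ suggests the crossover
$$\langle\delta p\rangle\sim(p^*-p)^{\theta/(1+\theta)}N^{-\beta}.$$
This is a heuristic prediction, which the algorithm of [1] could test together with the limit laws above.
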